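## Optimal inference on piecewise expanding maps from a single itinerary

Claude

*Autonomous unpublished manuscript*

**Summary.** We observe only which branches are visited by $n$ iterates of a typical point under an unknown piecewise expanding map of the interval. The map has finitely many branches of class $C^{1+s}$, $s\ge1$. It is exponentially mixing and its invariant density is bounded below, but it need not be Markov. We estimate its potential in $L^2$ at rate $n^{-s/(2s+1)}$, which is optimal among estimators of memory at most $n^{1/3}$. We prove that the smallest asymptotic variance of the log-potential that can be told from zero is of order $n^{-4s/(4s+1)}$. We also obtain the optimal worst-case rate for forecasting the orbit through a finite partition into intervals, generating or not.

The subject of this paper is what can be learnt about a chaotic map from a sequence of symbols that it produces. Building on the typicality results of [Cs], Maume-Deschamps [Ma] estimated the potential of a piecewise expanding map by ratios of frequencies of words. The rate obtained there, pointwise outside an exceptional set, is $n^{-\alpha}$ with $\alpha<1/6$. That paper also sketches a test of the nullity of the asymptotic variance when all the branches are onto. It does not study the power of the test, and it leaves the other maps open.

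More flexible estimators use contexts of variable length ([BW], [Ol]), but they are still constant on cylinders. Inference in parametric families of Gibbs measures is studied in [DKLL]. The order of itineraries is used in [AAA] to estimate the parameter of a unimodal family, and [OH] compares expanding circle maps through finitely many exact periodic multipliers. To our knowledge, the optimal rates were not known for either question of [Ma], even for maps with full branches. We determine both, with no Markov assumption.

*Keywords*: Expanding maps, symbolic dynamics, minimax rates, asymptotic variance.

*AMS classification*: 37A50, 37E05, 62G05, 62G10.

Let $I=[0,1]$ be partitioned into intervals $A_1,\dots,A_\ell$, $\ell\ge2$, labelled in any order. Fix $s\ge1$ and put $d=\lceil s\rceil-1$. The $C^s$ norm of a function is the sum of the suprema of its derivatives of order $0,\dots,d$ and of the $(s-d)$-Hölder constant of the last one. We write $\|f\|_{BV}=\bigvee f+\|f\|_\infty$.

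**Assumption 1** *The map $T:I\to I$ belongs to the class $\mathcal T=\mathcal T(\ell,s,M)$ defined as follows.*

1. *On each $A_a$, $T$ is monotone, $\|T'\|_{C^s}\le M$ and $|T'|\ge1+1/M$.*
2. *$T$ preserves a probability $\mu=h\,dx$ with $h\ge1/M$ and $\|h\|_{BV}\le M$.*
3. *Let $g=h/(|T'|\,h\circ T)$ be the potential and $\mathcal Lf(y)=\sum_{Tx=y}g(x)f(x)$. For all $j\geq0$ and $f\in BV$,*
$$\|\mathcal L^jf-\mu(f)\|_{BV}\le M(1-1/M)^j\|f\|_{BV}.$$

Let $X_0$ have law $\mu$ and put $X_j=T^jX_0$. Write $a(x)=a$ if $x\in A_a$. The data are the symbols $a_j=a(X_j)$, $0\le j<n$. The intervals, their order, the orientation of the branches and the set of admissible words are all unknown. Put
$$V(\varphi)=\lim_{N\to\infty}\frac1N\operatorname{Var}\sum_{j<N}\varphi(X_j),\qquad V_T=V(\ln g)=V(\ln|T'|).$$

**Remarks 1** The maps considered in [Ma] are piecewise $C^2$, expanding, and either covering or aperiodic Markov. Each of them belongs to $\mathcal T(\ell,1,M)$ for some $M$ ([HK], [Li]), and to some $\mathcal T(\ell,s,M)$ if its branches are $C^{1+s}$.

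The variance $V_T$ is the one to which the criterion used in [Ma] applies: it vanishes if and only if $\ln g$ is cohomologous to a constant. The null hypothesis thus contains all maps of $\mathcal T$ that are smoothly conjugate to a map of constant slope, such as a $\beta$-transformation or a tent map. Their potentials may have infinitely many jumps, at unknown places.

Uniformly over $\mathcal T$, we obtain the following.

- An estimator that depends neither on $s$ nor on $M$ recovers $g$ in $L^2(\mu)$ at rate $n^{-s/(2s+1)}$ (Theorem 1.3.2).
- Given $s$, a test separates $V_T=0$ from $V_T\ge Cn^{-4s/(4s+1)}$ (Theorem 1.4.3).
- Given $s$ and $M$, the conditional law of the next symbol is estimated with Kullback–Leibler risk $O(n^{-2s/(2s+1)})$, even if the symbols are merged by an unknown rule (Theorem 1.5.2).

When $M\ge2\ell$, the three rates are optimal up to constants (Theorem 1.6.1). For the first one, this is among estimators of $g(x)$ that read at most $n^{1/3}$ symbols of $x$.

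These are the classical exponents of nonparametric regression ([Ts], [IS]), although no point of the orbit is observed and $g$ is in general not even continuous on the symbolic space. The reason is that the rank of a word among the observed words, in the order of kneading theory [MT], is an approximate coordinate on $I$. In this coordinate $g$ is smooth away from a few points, up to a very small error. For independent data, regression on ranks is classical (see [St]).

Section 1.1 contains an exponential inequality and the typicality of ranks. Section 1.2 describes the potential as a function of the rank. Sections 1.3, 1.4 and 1.5 treat estimation, testing and forecasting. The lower bounds are in Section 1.6.

### 1.1 An exponential inequality and the typicality of ranks

Throughout, $n$ is large and $k=\lceil\ln^2n\rceil$. The positive constants $c,C$ depend only on $\ell,s,M$, and on the level of the test when there is one. The letter $\Lambda$ stands for $C(\ln n)^C$. All three may change from line to line.

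A quantity is *negligible* if it is $O(n^{-r})$ for every $r$, uniformly over $\mathcal T$. An event is *overwhelming* if its complement has negligible probability. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $|\cdot|$ for Euclidean norms.

For a word $w$ of length $j$, let $A_w$ be its cylinder, which is an interval. Let $v_w:T^jA_w\to A_w$ be the inverse branch. Define $G:I\to\mathbb R^\ell$ by
$$G_a=g\circ v_a\ \text{ on }TA_a,\qquad G_a=0\ \text{ elsewhere}.$$
Then $G(y)$ is a probability vector whose nonzero entries are at least $M^{-3}$, and $\|G\|_{BV}\le C$.

As in [BGR] and [Ma], we reverse time. Put $Y_t=X_{n-k-t}$ for $0\le t\le n-k$. This is a stationary Markov chain with kernel $\mathcal L$, and $Y_t=TY_{t+1}$. Let $W(y)$ be the word formed by the first $k$ symbols of $y$. Let $Z_t$ be the basis vector of $\mathbb R^\ell$ with index $a(Y_{t+1})$. Both $W(Y_t)$ and $Z_t$ are observed, and
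$$Z_t=G(Y_t)+\varepsilon_t,\qquad\mathbb E(\varepsilon_t\mid Y_0,\dots,Y_t)=0.$$

Put $m=\lfloor(n-k)/4\rfloor$. We use the four blocks of times $B_i=\{(i-1)m,\dots,im-1\}$ and the notation
$$[f,f']_i=\frac1m\sum_{t\in B_i}f(Y_t)\cdot f'(Y_t).$$
The sequences $Z$ and $\varepsilon$ may also appear as arguments.

**Proposition 1.1.1** *Let $\Phi$ be a real function with $\|\Phi\|_{BV}\le n^{C}$. It may be random, provided it is determined by $Y_{t_0}$ and ranges over a finite family. Conditionally on $Y_{t_0}$, with probability at least $1-2ke^{-k}$,*
$$\Big|\sum_{t=t_0+1}^{t_0+b}\big(\Phi(Y_t)-\mu(\Phi)\big)\Big|\le\Lambda\Big(\sqrt b\,\|\Phi\|+\|\Phi\|_\infty+\frac1n\Big).$$

*Proof.* Bound the first $k$ terms by $2\|\Phi\|_\infty$ each, and split the others into residue classes modulo $k$. In each class, the variables $\Phi(Y_t)-\mathcal L^k\Phi(Y_{t-k})$ are martingale differences bounded by $2\|\Phi\|_\infty$. Their conditional variances are at most $\mathcal L^k(\Phi^2)(Y_{t-k})$. By Assumption 1, $\mathcal L^k\Phi-\mu(\Phi)$ and $\mathcal L^k(\Phi^2)-\|\Phi\|^2$ are negligible.

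Freedman's inequality [Fr] says that a sum of martingale differences bounded by $B$, with total conditional variance at most $v$, exceeds $\sqrt{2vx}+Bx$ in modulus with probability at most $2e^{-x}$. Apply it in each class with $x=k$. ∎

Since $ke^{-k}$ is negligible, we may apply the proposition to $n^C$ functions at once. We shall also use Gordin's decomposition [Go].

**Lemma 1.1.2** *For $\varphi\in BV$, put $\chi=\sum_{j\ge1}\mathcal L^j(\varphi-\mu(\varphi))$ and $D=\varphi-\mu(\varphi)+\chi-\chi\circ T$. Then*
$$\|\chi\|_{BV}+\|D\|_{BV}\le C\|\varphi\|_{BV},\qquad\mathcal LD=0,\qquad V(\varphi)=\|D\|^2.$$
*In particular, $\sqrt V$ is a seminorm, and $V(\varphi)=\|\varphi\|^2$ if $\mathcal L\varphi=0$. If $\|\varphi\|_{BV}\le n^C$, then*
$$V(\varphi)\le(2k+1)\|\varphi\|^2+n^{-2}.\tag{1.1}$$

*Proof.* The norm bound follows from Assumption 1, and $\mathcal LD=0$ follows from $\mathcal L(\chi\circ T)=\chi$. The functions $D\circ T^j$ are therefore orthogonal, which gives $V(\varphi)=\|D\|^2$. Finally, $V(\varphi)$ is the sum of the autocovariances of $\varphi$. Each is at most $\|\varphi\|^2$, and those of lag greater than $k$ have a negligible sum. ∎

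A *signature* is an order on the alphabet together with a sign for each letter. It orders the words of length $k$ as follows: compare the first letters at which two words differ, and reverse the result if the product of the signs along their common prefix is negative. There are $2^\ell\ell!$ signatures. The *true* one is given by the position of the $A_a$ in $I$ and by the signs of $T'$. For the true signature, $W$ is nondecreasing on $I$.

Given a signature, the *rank* of $y$ is
$$R(y)=\frac1m\#\{t\in B_1:W(Y_t)\le W(y)\}.$$
It lies in the *grid* $\{0,1/m,\dots,1\}$. A function $f$ of the rank is identified with the function $f\circ R$ on $I$.

For any signature, an interval of words corresponds to a union of at most $2\ell k$ cylinders. So its indicator has variation at most $Ck$, and a function of the rank bounded by $n^C$ has $BV$ norm at most $n^C$. Put $F(y)=\mu([0,y])$.

**Lemma 1.1.3** *The following event is overwhelming.*

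1. *For every signature and every $r$, $\mu(R=r)\le\Lambda/n$.*
2. *For the true signature, $\sup|R-F|\le\Lambda/\sqrt n$.*
3. *For every signature, the law of $R$ under $\mu$ and the empirical law of $R(Y_t)$ on each block have distribution functions within $\Lambda/\sqrt n$ of the uniform one.*

*Proof.* Cylinders of length $k$ have negligible measure. So the ordered set of words can be cut into at most $n+1$ deterministic intervals of measure at most $2/n$. Apply Proposition 1.1.1 to all unions of consecutive ones, and enclose an arbitrary interval of words $J$ between two such unions. On each block, the frequency of $J$ then differs from $\mu(J)$ by at most $\Lambda(\sqrt{\mu(J)/n}+1/n)$.

Thus $R(y)$ is within $\Lambda/\sqrt n$ of $\mu(W\le W(y))$. Up to negligible errors, this last function is uniformly distributed under $\mu$, and equals $F$ for the true signature. This gives items 2 and 3. A level set of $R$, deprived of its first word, is an interval of frequency zero on $B_1$. This gives item 1. ∎

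Cut $[0,1]$ into $K$ equal *cells*. Let $E_K$ be the space of $\mathbb R^\ell$-valued functions that are polynomials of degree at most $d$ on each cell. We give it the norm $|\cdot|_*$ of $L^2(du)$ and fix an orthonormal basis $(\psi_j)$. By scaling, for $f\in E_K$,
$$\sum_j|\psi_j(u)|^2\le CK,\qquad\sup|f|^2+\bigvee|f|^2\le CK|f|_*^2,\tag{1.2}$$
with constants depending only on $\ell$ and $d$.

Suppose that $K\le2n^{2/5}$, so that $K\Lambda/\sqrt n\to0$. On the event of Lemma 1.1.3, an integration by parts gives, uniformly in $f\in E_K$,
$$\|f\|^2=(1+o(1))|f|_*^2,\qquad[f,f]_i=(1+o(1))|f|_*^2.\tag{1.3}$$

For $i\ge2$, let $\eta^i$ be the vector with coordinates $[\varepsilon,\psi_j]_i$. Orthogonality of martingale differences and (1.2) give
$$\mathbb E|\eta^i|^2\le CK/n,\tag{1.4}$$
again with a constant depending only on $\ell$ and $d$.

### 1.2 The potential as a function of the rank

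When $T$ is not Markov, $h$ has jumps along the orbits of the endpoints of the $A_a$ (see [Ba]), and these orbits may be dense. The next lemma shows that only their first $k+1$ points matter.

**Lemma 1.2.1** *There is a partition of $I$ into at most $Ck$ intervals $J$, and there are functions $\Gamma_J:[0,1]\to\mathbb R^\ell$ with $\|\Gamma_J\|_{C^s}\le C$, such that $G-\Gamma_J\circ F$ is negligible in $L^\infty(J)$. If $V_T=0$, each $\Gamma_J$ may be taken constant, equal to a value of $G$.*

*Proof.* Let $\Sigma$ be the set of endpoints of the nondegenerate intervals $T^jA_w$, where $w$ has length $j\le k+1$. These are one-sided iterates of endpoints of the $A_a$, so $\#\Sigma\le2\ell(k+1)$. The intervals $J$ are the components of $I\setminus\Sigma$.

We first recall the distortion estimate
$$\|v_w'\|_{C^s}\le C\inf|v_w'|.\tag{1.5}$$
Indeed, $-\ln|v_w'|$ is the sum of the functions $\ln|T'|\circ v_{w'}$ over the suffixes $w'$ of $w$. Their Lipschitz constants decrease geometrically with the length of $w'$. By the chain rule and induction on the order, so do their derivatives of order $1,\dots,d$ and the Hölder constant of the last one. Summing and exponentiating gives (1.5).

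Put
$$h_k=\sum_{|w|=k}|v_w'|\,\mathbf 1_{T^kA_w}=h\,\mathcal L^k(1/h).$$
By Assumption 1, $h_k-h$ is negligible. Hence $G_a$ is within a negligible distance of
$$G_a^{(k)}=\frac{|v_a'|\,(h_k\circ v_a)\,\mathbf 1_{TA_a}}{h_k}=\frac1{h_k}\sum_{|w|=k}|v_{wa}'|\,\mathbf 1_{T^{k+1}A_{wa}}.$$
All the indicators are constant on $J$, both sums are bounded, and $h_k\ge1/(2M)$. By (1.5), $h_k$ and $G^{(k)}$ have $C^s$ norm at most $C$ on $J$.

Let $F_k(y)=\int_0^yh_k$, and put $\Gamma_J=G^{(k)}\circ F_k^{-1}$ on $F_k(J)$. Extend it to $[0,1]$ by its Taylor polynomials of degree $d$ at the endpoints. Its $C^s$ norm is at most $C$. It is Lipschitz because $s\ge1$, and $F_k-F$ is negligible. The first claim follows.

If $V_T=0$, Lemma 1.1.2 gives $\ln g=c_0+\chi\circ T-\chi$, with $c_0$ constant and $\|\chi\|_{BV}\le C$. Let $N_k(y)$ be the number of preimages of $y$ under $T^k$. Then
$$\mathcal L^k(e^\chi)=e^{kc_0+\chi}N_k,$$
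and the left side differs negligibly from $\mu(e^\chi)\ge c$. So $\chi+\ln N_k$ is constant up to a negligible error. Both $N_k$ and $(N_k\circ v_a)\mathbf 1_{TA_a}$ are constant on $J$. Hence $G_a=e^{c_0+\chi-\chi\circ v_a}\mathbf 1_{TA_a}$ has negligible oscillation on $J$. ∎

**Proposition 1.2.2** *Take the true signature and assume items 1 and 2 of Lemma 1.1.3. Let $q:I\to\mathbb R^\ell$ be a step function with $|q|\le1$ and $N\le\Lambda$ jumps. Then*
$$G-q=\Gamma\circ R+r,$$
*where $\Gamma$ has $C^s$ norm at most $C$ on each of the intervals cut out by at most $N+Ck$ points of the grid, called knots. The remainder $r$ is bounded by $C$, and by $\Lambda/\sqrt n$ outside a set of measure $\Lambda/n$.*

*If $V_T=0$ and $q=0$, then $\Gamma$ is constant between the knots and its values are values of $G$.*

*Proof.* Add the jumps of $q$ to $\Sigma$, and let $y_1<y_2<\cdots$ be the resulting points. The knots are the $R(y_i)$. If $(y_i,y_{i+1})\subset J$, define $\Gamma$ between $R(y_i)$ and $R(y_{i+1})$ as $\Gamma_J$ minus the value of $q$ on $(y_i,y_{i+1})$. Treat the two extreme intervals in the same way.

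Since $R$ is monotone, a point of $(y_i,y_{i+1})$ has its rank inside the corresponding interval, unless this rank is a knot, $0$ or $1$. The exceptional points have total measure at most $\Lambda/n$. At the others, $|\Gamma_J(F(y))-\Gamma_J(R(y))|\le\Lambda/\sqrt n$. ∎

Now cut $[0,1]$ both at the knots and at the endpoints of the $K$ cells. Replace $\Gamma$ on each piece by a Taylor polynomial of degree $d$. We obtain a piecewise polynomial $p_0$ such that $|p_0|\le C$ and
$$G-q=p_0\circ R+r_1+r_2,\qquad|r_1|\le CK^{-s},\qquad\|r_2\|^2\le\Lambda/n.\tag{1.6}$$

### 1.3 Estimation of the potential

For $U\subset[0,1]$ and $f:I\to\mathbb R^\ell$, put $\|f\|_U=\|f\mathbf 1_{R\in U}\|$ and
$$e_i(f,U)=\frac1m\sum_{t\in B_i}\mathbf 1_{R(Y_t)\in U}\big(|Z_t-f(Y_t)|^2-|Z_t-G(Y_t)|^2\big).$$
An $\mathbb R^\ell$-valued polynomial is *admissible* on $U$ if its coordinates are bounded by $k$ at the grid points of $U$.

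**Lemma 1.3.1** *Let $i\ge2$. Let $f_1$ be a function computed from the blocks before $B_i$, with $|f_1|\le\Lambda$ and $\|f_1\|_{BV}\le n^C$. The following event is overwhelming: for all signatures, all intervals $U$ and all polynomials $p$ of degree at most $d$ admissible on $U$, the function $f=f_1+p\circ R$ satisfies*
$$\tfrac12\|f-G\|_U^2-\Lambda/n\le e_i(f,U)\le2\|f-G\|_U^2+\Lambda/n.$$

*Proof.* The summand is a function of $Y_{t+1}$. Its mean is $\|f-G\|_U^2$, its supremum is at most $\Lambda$, and its $L^2$ norm is at most $\Lambda\|f-G\|_U$. For fixed $U$ and $p$, Proposition 1.1.1 bounds the deviation by $\Lambda(\|f-G\|_U/\sqrt n+1/n)$, which gives both inequalities.

The intervals $U$ have at most $n^2$ traces on the grid. On each trace, the admissible polynomials form a ball of radius $k$ for the uniform norm, in dimension at most $\ell(d+1)$. This ball has an $n^{-2}$-net with at most $n^C$ points. A union bound completes the proof. ∎

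We now define the estimator. Take a signature, a degree $d'\le k$ and an integer $K\le n^{1/3}$. Cut $[0,1]$ at the endpoints of the $K$ cells and at no more than $k^2$ freely chosen knots of the grid. Consider the functions that are admissible polynomials of degree at most $d'$ on each piece. The *candidate* attached to the signature, $d'$ and $K$ minimizes
$$\sum_{t\in B_2}|Z_t-f(R(Y_t))|^2$$
over all such functions, knots included.

Let $\hat G$ be the candidate with the smallest sum of squares on $B_3$, and put
$$\hat g(x)=\hat G_{a(x)}(Tx).$$
It reads the first $k+1$ symbols of $x$.

**Theorem 1.3.2** *For all $s\ge1$ and $M$,*
$$\sup_{T\in\mathcal T(\ell,s,M)}\mathbb E\int(\hat g-g)^2d\mu\le Cn^{-2s/(2s+1)}.$$

*Proof.* All candidates are bounded by $Ck$ on the grid, so we may work on an overwhelming event. Let $\hat f$ be the candidate for the true signature, $d'=d$ and $K=\lfloor n^{1/(2s+1)}\rfloor$. Let $p_0$ be given by (1.6) with $q=0$. It depends only on $T$ and the first block, and it is one of the functions over which $\hat f$ minimizes.

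Let $U$ be the union of the cells that contain no knot of $\hat f$ or $p_0$. Its complement is a union of at most $\Lambda$ intervals, on each of which both functions are polynomials. Lemma 1.3.1 gives
$$e_2(\hat f,U^c)-e_2(p_0,U^c)\ge\tfrac12\|\hat f-G\|_{U^c}^2-2\|p_0-G\|^2-\Lambda/n.$$

The function $P=(\hat f-p_0)\mathbf 1_U$ lies in $E_K$, and
$$e_2(\hat f,U)-e_2(p_0,U)=[P,P]_2-2[\varepsilon,P]_2-2[G-p_0,P]_2.$$
Here $|[\varepsilon,P]_2|\le|\eta^2|\,|P|_*$. By Proposition 1.1.1, $[G-p_0,G-p_0]_2\le2\|G-p_0\|^2+\Lambda/n$.

The left sides of the two displays have a nonpositive sum. Using (1.3) and the Cauchy–Schwarz inequality, we get
$$\|\hat f-G\|^2+|P|_*^2\le C|\eta^2|^2+C\|p_0-G\|^2+\Lambda/n.\tag{1.7}$$
By (1.4) and (1.6), the expectation of the right side is at most
$$C(K/n+K^{-2s})+\Lambda/n\le Cn^{-2s/(2s+1)}.$$

Next apply Lemma 1.3.1 on $B_3$ to each candidate, with $p=0$ and $U=[0,1]$. This gives $\|\hat G-G\|^2\le4\|\hat f-G\|^2+\Lambda/n$. Finally,
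$$\int(\hat g-g)^2d\mu=\sum_a\int G_a(\hat G_a-G_a)^2d\mu\le\|\hat G-G\|^2.\qquad∎$$

The itinerary does not see a change of coordinate on $I$. The natural representative of $T$ is therefore $\tilde T=F\circ T\circ F^{-1}$, which preserves Lebesgue measure. Its inverse branches satisfy $|\tilde v_a'|=G_a\circ F^{-1}$, if we extend $\tilde v_a'$ by zero. Together with the signature, these functions determine $\tilde T$ by integration.

**Corollary 1.3.3** *Assume that $s$ and the true signature are known. Let $\tilde f$ be the candidate $\hat f$ above, with its coordinates truncated to $[0,1]$. Then, uniformly over $\mathcal T$,*
$$\mathbb E\int_0^1|\tilde f-G\circ F^{-1}|\,du\le Cn^{-s/(2s+1)}.$$

*Proof.* Let $\tilde p_0$ be the truncation of $p_0$. Each knot $R(y_i)$ is within $\Lambda/\sqrt n$ of $F(y_i)$, so
$$\int|\tilde p_0-G\circ F^{-1}|\,du\le CK^{-s}+\Lambda/\sqrt n.$$
We also have $\int_U|\tilde f-\tilde p_0|\,du\le|P|_*$. The function $|\tilde f-\tilde p_0|\mathbf 1_{U^c}$ has variation at most $\Lambda$. By Lemma 1.1.3, its Lebesgue integral is at most $\|\hat f-p_0\|+\Lambda/\sqrt n$. We conclude with (1.7). ∎

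**Remark 2** The exponent in [Ma, Corollary 1.2.9] is $c/(2(1+c))$, where $c=\ln(1/\kappa)/\ln(\ell/\gamma)$ and $\kappa>\gamma\ge1/\ell$. It is thus less than $1/6$. For the same maps, Theorem 1.3.2 gives the exponent $1/3$ in $L^2(\mu)$, and this exponent tends to $1/2$ as the smoothness grows.

### 1.4 Testing the nullity of the asymptotic variance: the general case

In this section,
$$\beta=\frac1{4s+1}\le\frac15,\qquad\rho^2=n^{\beta-1}=n^{-4s/(4s+1)},\qquad K=\lceil n^{2\beta}\rceil,\qquad\tau=n^{\beta/2-1}.$$
Thus $K^{-s}\le\rho$ and $\sqrt K/n\le2\rho^2$. Moreover, $\Lambda/n=o(\tau)$ and $\Lambda\tau=o(\rho^2)$.

Under the null hypothesis, $G$ is almost a step function. We fit a step function $q$. Two statistics then check that $G$ is close to $q$, and a third checks that the Birkhoff sums of $\ln q$ have small fluctuations.

Consider all the functions of the rank, for all signatures, that satisfy two conditions:

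- they are constant on each of at most $k^2$ intervals partitioning $[0,1]$;
- their values are probability vectors whose nonzero entries are at least $1/\ln n$.

Let $q$ minimize $\sum_{t\in B_2}|Z_t-q(Y_t)|^2$ among them. As a function on $I$, it has at most $\Lambda$ jumps. Put
$$\Delta=G-q,\qquad\varphi(x)=\ln\max\big(q_{a(x)}(Tx),1/n\big).$$
If $V_T=0$, the function $\Gamma$ of Proposition 1.2.2 is a competitor. Summing Lemma 1.3.1 over the pieces, we obtain, on an overwhelming event,
$$V_T=0\ \Longrightarrow\ \|\Delta\|^2\le\Lambda/n.\tag{1.8}$$

The first statistic looks for a discrepancy on a single interval:
$$S_1=\max\big(e_3(q,U)-e_3(q+p\circ R,U)\big).$$
The maximum is over the signatures, the intervals $U$, and the polynomials $p$ of degree at most $d$ admissible on $U$. The unknown $G$ cancels in the difference.

The second looks for a diffuse discrepancy. It is a quadratic statistic with sample splitting, in the spirit of [BR] and [IS]. For a given signature, let $\xi^i$ be the vector with coordinates $[Z-q,\psi_j]_i$. Put
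$$S_2=\max\ \xi^3\cdot\xi^4,$$
the maximum being over the signatures.

For the third, put $b=\lfloor n^{1-\beta/4}\rfloor$ and $N=\lfloor m/(2b)\rfloor$. Take $N$ consecutive sub-blocks of length $2b$ in $B_3$. Let $H_i$ be the sum of the $\varphi(Y_{t+1})$ over the first half of the $i$-th sub-block, minus the same sum over its second half. Put
$$S_3=\frac1{2bN}\sum_{i=1}^NH_i^2.$$

**Lemma 1.4.1** *Let $\theta$ be the vector with coordinates $\int\Delta\cdot(\psi_j\circ R)\,d\mu$. For $\alpha\in(0,1)$, there is a constant $C_\alpha$, depending only on $\ell,s,\alpha$, such that with probability at least $1-\alpha/2$, for all signatures,*
$$\big|\xi^3\cdot\xi^4-|\theta|^2\big|\le C_\alpha\rho^2+o(1)\|\Delta\|^2.$$

*Proof.* Write $\xi^i=\theta+\eta^i+\zeta^i$, where $\zeta^i_j=[\Delta,\psi_j]_i-\theta_j$. By (1.3), Proposition 1.1.1 and (1.2), on an overwhelming event,
$$|\theta|\le2\|\Delta\|,\qquad|\zeta^i|\le\Lambda\big(\sqrt{K/n}\,\|\Delta\|+K/n\big)\quad(i=3,4).$$

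Let $z$ be a unit vector determined by $Y_{(i-1)m}$, and put $f=\sum z_j\psi_j$. By orthogonality of martingale differences,
$$\mathbb E(z\cdot\eta^i)^2\le\frac1m\mathbb E[f,f]_i\le\frac2m.$$
Here we used (1.3) on its event and (1.2) off it. Markov's inequality and (1.4) now give a constant $L=L(\ell,s,\alpha)$ such that, with probability at least $1-\alpha/4$, for all signatures,
$$|\eta^3|\le L\sqrt{K/n},\qquad|\theta\cdot\eta^3|\le L|\theta|/\sqrt n,\qquad|\xi^3\cdot\eta^4|\le L|\xi^3|/\sqrt n.$$

We insert these bounds in
$$\xi^3\cdot\xi^4-|\theta|^2=\xi^3\cdot\eta^4+\theta\cdot\eta^3+\theta\cdot(\zeta^3+\zeta^4)+\zeta^3\cdot\zeta^4+\eta^3\cdot\zeta^4.$$
Note that
$$n^{-1/2}=o(\rho),\qquad K/n\le2n^{-1/5}\rho,\qquad(K/n)^{3/2}\le3n^{-1/10}\rho^2.$$
So the right side is at most $L^2\sqrt K/n+o(\|\Delta\|^2+\rho^2)$ in modulus. Take $C_\alpha=2L^2+1$. ∎

**Lemma 1.4.2** *With probability tending to one, uniformly over $\mathcal T$,*
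$$\tfrac14V(\varphi)-\Lambda/b\le S_3\le4V(\varphi)+\Lambda/b.$$

*Proof.* Condition on $Y_{2m}$, which fixes $\varphi$, and write $V=V(\varphi)$. We have $\|\varphi\|_{BV}\le\Lambda$. Let $D$ be given by Lemma 1.1.2, and define $H_i'$ like $H_i$, with $D$ in place of $\varphi$. The mean cancels and the coboundary telescopes, so $|H_i-H_i'|\le\Lambda$.

Let $y$ be the state of the chain at the start of the $i$-th sub-block. Given $y$, the second moment of $H_i'$ is
$$\sum_{j=1}^{2b}\mathcal L^j(D^2)(y)=2bV+O(\Lambda).$$
Its fourth moment is at most $\Lambda(bV+1)^2$, by Proposition 1.1.1 and the trivial bound $|H_i'|\le\Lambda n$.

Subtracting its conditional mean from each $H_i'^2$ gives martingale differences. By Chebyshev's inequality, with probability at least $1-N^{-1/2}$,
$$\Big|\frac1N\sum_iH_i'^2-2bV\Big|\le\Lambda+\Lambda N^{-1/4}(bV+1).$$
Since $N$ grows like a power of $n$, the lemma follows. ∎

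**Theorem 1.4.3** *Let $\alpha\in(0,1)$. Reject the hypothesis $V_T=0$ when*
$$S_1>\tau,\qquad\text{or}\qquad S_2>(C_\alpha+1)\rho^2,\qquad\text{or}\qquad S_3>\tau.$$
*This test depends only on $\ell,s,\alpha$. There exist $C$ and $n_0$ such that, for all $n\ge n_0$ and $T\in\mathcal T(\ell,s,M)$,*
$$\mathbb P(\text{reject})\le\alpha\ \text{ if }V_T=0,\qquad\mathbb P(\text{accept})\le\alpha\ \text{ if }V_T\ge Cn^{-4s/(4s+1)}.$$

*Proof.* We work on the intersection of the events of Lemmas 1.1.3, 1.4.1 and 1.4.2, of (1.8), and of Lemma 1.3.1 with $i=3$ and $f_1=q$. For large $n$, it has probability at least $1-\alpha$.

Assume first that $V_T=0$. By (1.8) and Lemma 1.3.1, $S_1\le\Lambda/n\le\tau$. Since $|\theta|\le2\|\Delta\|$, Lemma 1.4.1 gives $S_2\le(C_\alpha+1)\rho^2$. Since $g\ge M^{-3}$, we have $|\varphi-\ln g|\le C(\ln n)\,|\Delta|\circ T$. By (1.1),
$$V(\varphi)=V(\varphi-\ln g)\le\Lambda/n.$$
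Hence $S_3\le\Lambda/b\le\tau$, and the test accepts.

Now let $T\in\mathcal T$ be arbitrary, and assume that the test accepts. We prove in three steps that $V_T\le C\rho^2$. We use the true signature.

*Step 1: the cells that contain a knot.* Apply (1.6) to $q$. The cells containing a knot split into at most $\Lambda$ intervals $U$ on which $p_0$ is a polynomial. By Lemma 1.1.3, $\mu(R\in U)\le2/K$. Therefore
$$\|\Delta-p_0\|_U^2\le C\rho^2/K+\Lambda/n\le\Lambda/n.$$
By Lemma 1.3.1,
$$\tfrac12\|\Delta\|_U^2-2\|\Delta-p_0\|_U^2-\Lambda/n\le S_1\le\tau,$$
so $\|\Delta\|_U^2\le3\tau$. Let $P\in E_K$ be zero on these cells and equal to $p_0$ on the others. Then
$$\Delta=P\circ R+r_1'+r_2',\qquad|r_1'|\le C\rho,\qquad\|r_2'\|^2\le\Lambda\tau.\tag{1.9}$$

*Step 2: the other cells.* By (1.9) and (1.3),
$$\|P\|^2\le\int\Delta\cdot(P\circ R)\,d\mu+C\rho\|P\|\le(2|\theta|+C\rho)\|P\|.$$
Hence $\|P\|+\|\Delta\|\le4|\theta|+C\rho$. The bound on $S_2$ and Lemma 1.4.1 give $|\theta|^2\le C\rho^2+o(1)\|\Delta\|^2$. It follows that $\|P\|+\|\Delta\|\le C\rho$.

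By (1.2), $\sup|P|\le C\sqrt K\rho\le Cn^{-1/5}$. So $|\Delta|>1/k$ forces $|r_2'|>1/(2k)$. We have proved
$$\|\Delta\|\le C\rho,\qquad\mu(|\Delta|>1/k)\le\Lambda\tau.\tag{1.10}$$

*Step 3: from $\Delta$ to the variance.* A direct use of (1.1) would lose logarithmic factors, so we first remove a martingale part. Put
$$\lambda=\min\big(1,\max(0,2-k|\Delta|)\big),\qquad D_1(x)=\lambda(Tx)\frac{\Delta_{a(x)}(Tx)}{g(x)},\qquad D_2=\ln g-\varphi-D_1.$$
These functions have $BV$ norm at most $\Lambda$.

If $\lambda(y)>0$, then $|\Delta(y)|<2/k<1/\ln n$. By the constraint on the values of $q$, $G_a(y)=0$ then implies $q_a(y)=0$. Consequently,
$$\mathcal LD_1=\lambda\sum_{a:\,G_a>0}\Delta_a=\lambda\sum_a\Delta_a=0,$$
and $V(D_1)=\|D_1\|^2\le C\rho^2$.

Where $|\Delta(Tx)|\le1/k$, we have
$$\ln g(x)-\varphi(x)=-\ln\big(1-\Delta_{a(x)}(Tx)/g(x)\big),$$
so $|D_2(x)|\le C|\Delta(Tx)|/k$. Elsewhere, $|D_2|\le C\ln n$. By (1.1) and (1.10), $V(D_2)\le C\rho^2/k+\Lambda\tau$.

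Finally, $S_3\le\tau$ and Lemma 1.4.2 give $V(\varphi)\le5\tau$. Since $\ln g=\varphi+D_1+D_2$ and $\sqrt V$ is a seminorm, $V_T\le C\rho^2$. ∎

### 1.5 Conditional probabilities for arbitrary partitions

The $A_a$ are not required to be maximal intervals of monotonicity. Adding cut points increases $\ell$ and preserves Assumption 1. So observing the orbit through any finite partition into intervals amounts to observing
$$o_j=\pi(a_j),$$
for some map $\pi$ from the alphabet to itself. This partition need not be generating.

We pass through universal coding, following [YB] and [HJW]. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $a_i^j$ for $(a_i,\dots,a_j)$. The entropy rate of $(a_j)$ is $\bar H=-\int\ln g\,d\mu$.

**Lemma 1.5.1** *There is a probability $Q_n$ on the words of length $n$, depending only on $\ell,s,M$, such that for all $T\in\mathcal T$,*
$$-\mathbb E\ln Q_n(a_0^{n-1})\le n\bar H+Cn^{1/(2s+1)}.$$

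*Proof.* Put $\delta=n^{-s/(2s+1)}$. By the construction of [KT], a ball of radius $C$ in $C^s$, on an interval of length $l\le1$, has a uniform $\delta$-net of log-cardinality at most $C(l\delta^{-1/s}+\ln(1/\delta))$. Counting also the positions of the knots, all possible functions $\Gamma$ of Proposition 1.2.2 (with $q=0$) are covered by one deterministic net of log-cardinality at most $C\delta^{-1/s}+\Lambda$.

Modify each element of this net pointwise. Set to zero the coordinates smaller than $M^{-3}/2$. Normalize to a probability vector, taking the uniform vector if nothing remains. Then mix with the uniform vector, with weight $1/n$. Call the resulting family $\mathcal N$.

When items 1 and 2 of Lemma 1.1.3 hold, choose the $f\in\mathcal N$ that comes from a net point close to $\Gamma$. This choice depends only on $T$ and the first block. Outside a set of measure $\Lambda/n$, the thresholding keeps exactly the nonzero coordinates of $G$, so that $\mathrm{KL}(G\,\|\,f\circ R)\le C\delta^2$. Everywhere, this divergence is at most $\ln(\ell n)$. Thus
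$$\int\mathrm{KL}(G\,\|\,f\circ R)\,d\mu\le C\delta^2.\tag{1.11}$$

We define $Q_n$ recursively, taking it uniform for small $n$. The last $\lceil n/2\rceil$ symbols are drawn from $Q_{\lceil n/2\rceil}$; they determine the rank functions. A signature and an element $f\in\mathcal N$ are then drawn uniformly. The remaining symbols are drawn backwards, $a(Y_{t+1})$ having law $f(R(Y_t))$.

Bound this mixture from below by the term given by the true signature and the $f$ chosen above. At the times concerned, $t\ge m+k$. By Assumption 1 and (1.11), given $Y_m$, each symbol has expected cost at most $\bar H+C\delta^2$. The exceptional event contributes negligibly, since no symbol costs more than $\ln(\ell n)$.

The excess cost $\mathcal E_n$ over $n\bar H$ therefore satisfies
$$\mathcal E_n\le\mathcal E_{\lceil n/2\rceil}+C\delta^{-1/s}+Cn\delta^2\le\mathcal E_{\lceil n/2\rceil}+Cn^{1/(2s+1)}.$$
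Iterating gives the result. ∎

**Theorem 1.5.2** *There is an estimator $\hat p$, computed from $o_0^{n-1}$ and depending only on $\ell,s,M$, such that for all $T\in\mathcal T$ and all $\pi$,*
$$\mathbb E\,\mathrm{KL}\big(\mathbb P(o_n\in\cdot\mid o_0^{n-1})\,\|\,\hat p\big)\le Cn^{-2s/(2s+1)}.$$

*Proof.* Let $Q^o$ be the average, over all maps $\pi$, of the images of $Q_{n+1}$. Let $\bar H_o$ be the entropy rate of $(o_j)$. Writing $\mathcal I$ for mutual information, we have
$$-\mathbb E\ln Q^o(o_0^n)-(n+1)\bar H_o=\mathrm{KL}\big(\mathrm{law}(o_0^n)\,\|\,Q^o\big)+\mathcal I(o_0^n;o_{n+1}^\infty).$$
The same identity holds for $(a_j)$ and $Q_{n+1}$. Applying $\pi$ increases neither term on the right, and averaging over $\pi$ costs at most $\ell\ln\ell$. By Lemma 1.5.1, the left side is at most $Cn^{1/(2s+1)}$.

Let $Q_t^o$ be the conditional law, under $Q^o$, of coordinate $t$ given the preceding ones. Put
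$$\hat p=\frac1{n+1}\sum_{t=0}^nQ_t^o(\cdot\mid o_{n-t}^{n-1}).$$
By convexity and stationarity,
$$-\mathbb E\ln\hat p(o_n)\le\bar H_o+Cn^{-2s/(2s+1)}.$$
The risk is the left side minus the conditional entropy of $o_n$ given $o_0^{n-1}$. This conditional entropy is at least $\bar H_o$. ∎

### 1.6 Optimality of the rates

**Theorem 1.6.1** *Let $s\ge1$ and $M\ge2\ell$. The following hold for large $n$, even if the signature is known.*

1. *Every estimator $\hat g(x)$ that depends on the data and on the first $\lfloor n^{1/3}\rfloor$ symbols of $x$ satisfies $\sup_{\mathcal T}\mathbb E\int(\hat g-g)^2d\mu\ge cn^{-2s/(2s+1)}$.*
2. *Every estimator $\tilde f$ satisfies $\sup_{\mathcal T}\mathbb E\int|\tilde f-G\circ F^{-1}|\,du\ge cn^{-s/(2s+1)}$.*
3. *Every estimator $\hat p$ satisfies $\sup_{\mathcal T}\mathbb E\,\mathrm{KL}(\mathbb P(a_n\in\cdot\mid a_0^{n-1})\,\|\,\hat p)\ge cn^{-2s/(2s+1)}$.*
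4. *For each $\alpha\in(0,1)$ there is $c>0$ such that, for every test of $V_T=0$ against $V_T\ge cn^{-4s/(4s+1)}$ in $\mathcal T$, the two maximal error probabilities add up to at least $1-\alpha$.*

A restriction on the memory is natural in item 1: an estimator reading the whole itinerary of $x$ would have an infinite sample at its disposal.

*Proof.* We use the hypercube constructions of [Ts] and [IS]. The additional difficulty is that perturbing the map also perturbs its coding.

*A family of maps.* Fix a smooth function $\Psi$ supported in $(0,1)$, with $\int_0^1\Psi=0$ and $\int_0^{1/\ell}\Psi\ne0$. Let $K=\ell^\nu$ be the least power of $\ell$ that is at least $n^{1/(2s+1)}$ for items 1–3, and at least $n^{2/(4s+1)}$ for item 4. Put $\delta=\kappa K^{-s}$, where $\kappa$ is a small constant on which the constants $C$ below do not depend. Then $\delta\le n^{-1/3}$, and $\delta\le n^{-2/5}$ for item 4.

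For $\omega\in\{-1,1\}^K$, define $T_\omega$ by its inverse branches:
$$v_a(y)=\frac{a-1+y}\ell+\sigma_a\int_0^yu_\omega,\qquad u_\omega(y)=\delta\sum_{j=0}^{K-1}\omega_j\Psi(Ky-j),$$
where $(\sigma_a)=(1,-1,0,\dots,0)$. All branches are onto, and $\sum_av_a'=1$. So $h=1$ and $G_a=1/\ell+\sigma_au_\omega$.

We have $\|u_\omega\|_{C^s}+\bigvee u_\omega\le C\kappa$. For $f$ of mean zero and $\kappa$ small,
$$\bigvee\mathcal Lf\le\Big(\frac1\ell+\|u_\omega\|_\infty+2\bigvee u_\omega\Big)\bigvee f\le\frac34\bigvee f.$$
Hence $T_\omega\in\mathcal T$. The map $T_0(x)=\ell x \bmod 1$ is in $\mathcal T$ too. We write $v_w^0$ for its inverse branches.

*Linearization of the law of the data.* The primitive of $u_\omega$ is bounded by $C\delta/K$. By induction on the length of $w$, $|v_w-v_w^0|\le C\delta/K$ for all words $w$. Since $|u_\omega'|\le C\delta K$,
$$|u_\omega\circ v_w-u_\omega\circ v_w^0|\le C\delta^2.\tag{1.12}$$
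For $w$ of length $k$, write $u_\omega(w)=u_\omega(v_w^0(0))$. Then
$$G_a(y)=1/\ell+\sigma_au_\omega(W(y))+O(\delta^2).\tag{1.13}$$

Let $\mathbb P_\omega$ be the law of the data. Define $\mathbb Q_\omega$ as follows. The last $k$ symbols are uniform. Going backwards, each further symbol equals $a$ with probability $1/\ell+\sigma_au_\omega(w)$, where $w$ is the word formed by the $k$ symbols after it. By (1.13) and the chain rule,
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb Q_\omega)\le C(k\delta^2+n\delta^4)\longrightarrow0.\tag{1.14}$$

Let $\omega$ and $\omega'$ differ only at $j$. Their transition probabilities differ by $O(\delta)$, and only when the first $\nu$ letters of $w$ code the cell $j$. After the first $k$ steps, this has probability at most $(1+C\delta)^\nu/K\le2/K$. So, conditionally on the last $k$ symbols, the divergence between $\mathbb Q_\omega$ and $\mathbb Q_{\omega'}$ is at most
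$$C\delta^2(k+n/K)\le C\kappa^2+o(1).$$
By Pinsker's inequality, for small $\kappa$, these conditional laws are at total variation distance at most $1/2$. By (1.14), $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ are at distance at most $3/4$.

*Items 1 and 2.* We use Assouad's lemma [Ts] in the following form. Suppose that neighbouring laws are at distance at most $3/4$. Suppose also that the loss is a sum of $K$ nonnegative terms, and that the values of the $j$-th term at $\omega_j=1$ and $\omega_j=-1$ always add up to at least $x$. Then the maximal risk is at least $Kx/8$.

Item 2 follows with $x=c\delta/K$.

For item 1, put $N=\lfloor n^{1/3}\rfloor$. Every cylinder of length $N$ has measure at least $(1-C\delta)^N\ell^{-N}\ge c\ell^{-N}$. By (1.13),
$$\int(\hat g-g)^2d\mu\ge c\,\ell^{-N}\sum_{|z|=N}\big(\hat g(z)-1/\ell-\sigma_{z_0}u_\omega(z_1^k)\big)^2-C\delta^4.$$
Split the sum according to the cell coded by $z_1^\nu$. The lemma applies with $x=c\delta^2/K$.

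*Item 3.* Given $a_0^{n-1}$, the density of $X_n$ is proportional to
$$\prod_{i=0}^{n-1}\big(1+\ell\sigma_{a_{n-1-i}}u_\omega(v_{w_i}y)\big),\qquad w_i=a_{n-i}^{n-1}.$$
The product of the factors with $i\ge k$ is constant in $y$, up to a negligible relative error. Expanding the others and using (1.12), we get
$$\mathbb P(a_n=1\mid a_0^{n-1})=\Theta+O(k^2\delta^2),$$
where
$$\Theta=\frac1\ell+\ell\sum_{i<k}\sigma_{a_{n-1-i}}\int_0^1\Big(\mathbf 1_{[0,1/\ell]}(y)-\frac1\ell\Big)u_\omega(v_{w_i}^0y)\,dy.$$
The quantity $\Theta$ depends only on $\omega$ and the last $k$ symbols.

The terms with $i<\nu$ vanish, because $u_\omega$ has mean zero on each cell. A term with $i\ge\nu$ is proportional to $\omega_{j_i}$, where $j_i$ is the cell coded by the first $\nu$ letters of $w_i$. The term $i=\nu$ equals $\ell\sigma_{a_{n-1-\nu}}\delta\,\omega_{j_\nu}\int_0^{1/\ell}\Psi$.

Under $\mathbb Q_\omega$, the last $k$ symbols are uniform. With probability at least $2/\ell-k/K$, we have $\sigma_{a_{n-1-\nu}}\ne0$ and $j_i\ne j_\nu$ for $\nu<i<k$. In that case, flipping $\omega_{j_\nu}$ moves $\Theta$ by at least $c\delta$, and it moves the conditional law of the data by at most $1/2$ in total variation.

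So, for uniform $\omega$, the event $|\hat p(1)-\Theta|\ge c\delta/2$ has probability at least $1/(4\ell)$ under $\mathbb Q_\omega$. By (1.14), it has probability at least $1/(5\ell)$ under $\mathbb P_\omega$. Since $k^2\delta^2=o(\delta)$, Pinsker's inequality gives a risk of at least $c\delta^2$.

*Item 4.* We have $V_{T_0}=0$. For $T_\omega$, define $D_1(v_ay)=\sigma_au_\omega(y)/G_a(y)$. Then $\mathcal LD_1=0$, $\|D_1\|\ge c\delta$, and $\ln(\ell g)=D_1+O(\delta^2)$. By Lemma 1.1.2,
$$V_{T_\omega}\ge c\delta^2\ge cn^{-4s/(4s+1)}.$$

Let $\mathbb P_0$ be the uniform law, which is the law of the data under $T_0$. Let $\bar{\mathbb Q}$ be the average of the $\mathbb Q_\omega$. By (1.14), it suffices to show that $\chi^2(\bar{\mathbb Q}\|\mathbb P_0)$ can be made arbitrarily small by the choice of $\kappa$.

For $\omega,\omega'$, put $\phi=2\ell u_\omega u_{\omega'}$. Then
$$\ell\sum_a(1/\ell+\sigma_au_\omega)(1/\ell+\sigma_au_{\omega'})=1+\phi.$$
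Normalizing the terms of this sum defines a backward chain $\mathbb Q^*$, started from $k$ uniform symbols. Its transition probabilities are $1/\ell+O(\delta)$. If $W_0,W_1,\dots$ are its successive windows of length $k$,
$$\int\frac{d\mathbb Q_\omega}{d\mathbb P_0}\frac{d\mathbb Q_{\omega'}}{d\mathbb P_0}\,d\mathbb P_0=\mathbb E^*\prod_{t<n-k}(1+\phi(W_t))\le\mathbb E^*\exp\sum_{t<n-k}\phi(W_t).$$

Given the symbols drawn before it, a window has a law within a factor $1+O(k\delta)$ of the uniform law. So the conditional mean of $\phi(W_t)$ is $\bar\phi+O(k\delta^3)$, where $\bar\phi$ is the uniform average of $\phi$. It has the form
$$\bar\phi=\gamma_n\frac{\delta^2}K\sum_j\omega_j\omega_j',\qquad0\le\gamma_n\le C.$$

Apply Hölder's inequality over the residue classes modulo $k$, then Hoeffding's lemma to each term, with $|\phi|\le C\delta^2$. The last expectation is at most $\exp((n-k)\bar\phi+Cnk\delta^3)$, and $nk\delta^3\to0$. Averaging over $\omega$ and $\omega'$,
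$$1+\chi^2(\bar{\mathbb Q}\|\mathbb P_0)\le\exp\big(Cn^2\delta^4/K+o(1)\big)\le\exp\big(C\kappa^4+o(1)\big).$$
Taking $\kappa$ small in terms of $\alpha$ proves item 4. ∎
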